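# Kalman Filtering over Gilbert–Elliott Channels: Exact Peak-Covariance Stability and Critical Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Kalman filtering of a detectable and stabilizable linear plant over a Gilbert–Elliott channel. The location of the mean-square stability boundary is known, and we ask how fast the error covariance diverges there. We first show that peak-covariance and mean-square stability are equivalent, and hold exactly when an explicit function of the failure and recovery rates is below one. For every system matrix with real spectrum, and for almost every system matrix, we then compute an integer exponent $\kappa$ at each critical point. The expected covariance at that point has order $k^\kappa$ at time $k$. The largest expected peak covariance has order $\delta^{-\kappa}$ at transversal distance $\delta$ inside the stability region. For diagonalizable single-output plants with algebraic eigenvalues, the same laws hold up to $o(1)$ in the exponent. Some hypothesis is unavoidable: for an expanding irrational planar rotation with one output, the laws hold if and only if the angle satisfies an exponential Diophantine condition. Finally, the stability region can have arbitrarily many connected components.

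## 1. Introduction

### 1.1 Background and Related Works

When an unstable plant is observed through a lossy link, the error covariance of the Kalman filter is random and its mean may be unbounded. Sinopoli et al. [1] showed that for independent losses this happens beyond a critical loss probability.

For bursty losses modeled by a two-state Markov chain, Huang and Dey [2] introduced the peak covariance, which is the covariance at the end of an outage. They and Xie and Xie [3] gave sufficient conditions for its mean to stay bounded. Wu, Shi, Anderson and Johansson [4] found a weaker sufficient condition, equivalent to a linear matrix inequality (LMI). They also studied when peak-covariance stability implies mean-square stability, and asserted that a monotone critical curve divides the plane of channel parameters. They left open what happens on that curve.

The mean-square threshold is now well understood. You, Fu and Xie [5] found it for second-order systems, and Mo and Sinopoli [6] for non-degenerate systems. Park and Sahai [7] determined it for general plants under independent losses by means of eigenvalue cycles. Rohr, Marelli and Fu [8] treated diagonalizable plants over finite-state Markov channels. Marelli, Sui, Rohr and Fu [9] removed diagonalizability, with a criterion that decides every case except equality. Power-law tails of the estimation error are studied in [10].

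A threshold depends only on exponential rates. At the threshold these rates cancel, and the size of the covariance depends on the subexponential factors that a threshold proof may discard. To our knowledge, these factors have not been determined for general vector plants.

### 1.2 Contributions and Paper Organization

- We replace the sufficient condition of [4, Theorem 1] by a necessary and sufficient one. Our main result is the exact order of the peak covariance near the boundary, for a class containing all system matrices with real spectrum and almost all system matrices. For every plant with algebraic eigenvalues we bound the exponent on both sides. These bounds agree for diagonalizable single-output plants (Theorem 1 and Proposition 1).
- Over Gilbert–Elliott channels, the two stability notions are equivalent, with no condition on unit-circle eigenvalues. For the same classes of plants, we obtain the corresponding estimates at every time, on both sides of the critical curve and on it (Theorem 2).
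- For planar rotations, our Diophantine hypothesis is necessary. Without it, critical growth can exceed any prescribed subexponential rate along a subsequence (Theorem 3).
- The stability region can have arbitrarily many components. Thus the monotonicity asserted in [4] fails in general, and we give a version that holds for every plant (Theorem 4).

The use of residue classes of time comes from [7–9]. Mean-square stability off the critical curve is already decided by [9], and we do not claim that part as new. The additional work here is to isolate the critical part of the dynamics at constant cost, and then to count the receptions that carry almost no information about it.

Section 2 gives the model. Sections 3 and 4 treat the two stability notions, Section 5 contains examples, and Section 6 concludes. The longer proofs are in the appendices.

*Notations.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $\langle x\rangle$ for the distance from $x\in\mathbb R$ to $\mathbb Z$. The letters $c,K$ denote positive constants that may change from line to line. The relation $f\asymp g$ means $cg\le f\le Kg$.

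## 2. Kalman Filtering with Markovian Packet Losses

The plant is
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,\qquad x_k\in\mathbb R^n,$$
with independent white Gaussian noises of covariances $Q\ge0$ and $R>0$.

**(A1)** *$(C,A)$ is detectable, $(A,Q^{1/2})$ is stabilizable, and $A$ has an eigenvalue of modulus at least one.*

The measurement $y_k$ arrives if $\gamma_k=1$ and is lost if $\gamma_k=0$. The process $\gamma$ is a Markov chain independent of the plant, with $\gamma_1=1$. Its failure and recovery rates are
$$p=\mathbb P(\gamma_{k+1}=0\mid\gamma_k=1),\qquad q=\mathbb P(\gamma_{k+1}=1\mid\gamma_k=0).$$

**(A2)** *$p,q\in(0,1)$.*

Both assumptions hold throughout. With $\rho=1-p-q$, put
$$u_d=\mathbb P(\gamma_{k+d}=0\mid\gamma_k=0)=1-q(1+\rho+\dots+\rho^{d-1}).\tag{1}$$

Starting from any fixed $P_1\ge0$, the prediction error covariance obeys
$$P_{k+1}=AP_kA'+Q-\gamma_kAP_kC'(CP_kC'+R)^{-1}CP_kA'.$$

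## 3. Peak-covariance Stability

Let $\beta_j$ be the time of the first reception after the $j$th run of losses.

**Definition 1** ([2])**.** The filter is *peak-covariance stable* if
$$\mathcal M(p,q):=\sup_j\mathbb E\|P_{\beta_j}\|<\infty .$$

### 3.1 Stability Conditions and Critical Exponents

For each modulus $a\ge1$ of an eigenvalue of $A$, let $E_a\subset\mathbb R^n$ be the spectral subspace of the eigenvalues of modulus $a$. Put $E=\bigoplus_aE_a$ and $B=(A|_E)^{-1}$.

Fix $N\ge1$ such that $\lambda^N=\mu^N$ whenever $\lambda,\mu$ are eigenvalues of $A|_E$ whose ratio is a root of unity. Then no ratio of distinct eigenvalues of $B^N$ is a root of unity. We identify a set $Z\subset\{0,\dots,N-1\}$ with the set of integers whose residues modulo $N$ lie in $Z$.

**Definition 2.** The pair $(a,Z)$ is *blind* if
$$V_{a,Z}=\{x\in E_a:\ CB^tx=0\text{ for all }t\ge0,\ t\notin Z\}\ne\{0\}.$$

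Thus losing the packets with ages in $Z$ hides $V_{a,Z}$. The full set of residues always gives a blind pair. By detectability, the empty set never does.

For nonempty $Z$, let $d_1,\dots,d_s$ be the cyclic gaps between consecutive residues of $Z$, so that $\sum d_i=N$. Define
$$\Phi_Z=(u_{d_1}\cdots u_{d_s})^{1/N},\qquad \theta_{a,Z}=a^2\Phi_Z,\qquad \Theta(p,q)=\max_{(a,Z)\text{ blind}}\theta_{a,Z}.$$

A point $(p_0,q_0)$ is *critical* if $\Theta(p_0,q_0)=1$. Its *critical pairs* are the blind pairs with $\theta_{a,Z}(p_0,q_0)=1$. They have $a>1$.

Since $u_{d+d'}>u_du_{d'}$, removing a residue from $Z$ strictly increases $\Phi_Z$. Hence the set $Z$ of a critical pair is minimal among the blind sets for $a$. This means that
$$(CB^r,B^N)\text{ is observable on }V_{a,Z}\text{ for every }r\in Z.\tag{2}$$

**Definition 3.** For a critical pair, let $V=V_{a,Z}$ and $D=\dim V$. Let $\nu$ be the size of the largest Jordan block of $B^N|_V$.

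- The pair has *type I* if, for every $r\in Z$, the map $CB^r$ is injective on the span of the eigenvectors of $B^N|_V$.
- It has *type II* if $\nu=1$, $D\ge2$, and $CB^r|_V$ has rank one for some $r\in Z$.

Set
$$\kappa^-=\begin{cases}D&\text{for type II,}\\2\nu-1&\text{otherwise,}\end{cases}\qquad
\kappa^+=\begin{cases}2\nu-1&\text{for type I,}\\2\nu-2+D&\text{otherwise.}\end{cases}$$
For both types these numbers agree, and we denote their common value by $\kappa$.

For type II with $D=2$, the eigenvalues of $a^NB^N|_V$ are distinct by (2). They are therefore $e^{\pm i\pi\alpha}$ with $\alpha$ irrational. Consider the condition
$$\text{there is }\chi>0\text{ such that }\langle m\alpha\rangle\ge e^{-\chi m}\text{ for all }m\ge1.\tag{Dio}$$
It holds for almost every $\alpha$ by the Borel–Cantelli lemma. By Lemma 3, it also holds when $\alpha$ is irrational and $e^{i\pi\alpha}$ is algebraic.

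We call a critical pair *regular* if it has type I, or has type II with $D=2$ and satisfies (Dio).

**Theorem 1.** *The filter is peak-covariance stable if and only if $\Theta(p,q)<1$.*

*Moreover, each critical point has a neighborhood $U$ in which the following estimates hold uniformly over all $(p,q)$ with $\Theta(p,q)<1$. The sums run over the critical pairs of that point, each with its own exponents.*

1. *For every plant, $\mathcal M(p,q)\ge c\sum(1-\theta_{a,Z})^{-\kappa^-}$.*
2. *If all critical pairs are regular, then*
$$\mathcal M(p,q)\asymp\sum(1-\theta_{a,Z})^{-\kappa}.$$
3. *If the eigenvalues of $A$ are algebraic, then $\mathcal M(p,q)\le K_\varepsilon\sum(1-\theta_{a,Z})^{-\kappa^+-\varepsilon}$ for every $\varepsilon>0$.*

The proof is in Appendix B.

By (1), every critical pair satisfies $1-\theta_{a,Z}(p_0-\delta,q_0+\delta)\asymp\delta$ as $\delta\downarrow0$. If $\kappa_*$ denotes the largest $\kappa$ among the critical pairs, part 2 gives
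$$\mathcal M(p_0-\delta,q_0+\delta)\asymp\delta^{-\kappa_*}.$$

### 3.2 Plants Covered by the Exact Law

**Proposition 1.**

1. *Suppose that, for each $a>1$, the eigenvalues of modulus $a$ either all have arguments in $\pi\mathbb Q$, or form one simple pair $ae^{\pm i\pi\alpha}$ with $\alpha$ satisfying (Dio). Then every critical pair is regular. This hypothesis holds for every $A$ with real spectrum and for Lebesgue-almost every $A$.*
2. *If $A$ is diagonalizable and $C$ has one row, every critical pair has type I or II, with $\kappa=D$. If the eigenvalues are also algebraic, then $\mathcal M(p_0-\delta,q_0+\delta)=\delta^{-\kappa_*+o(1)}$ at every critical point.*

*Proof.* If the arguments lie in $\pi\mathbb Q$, then $B^N$ has only one eigenvalue on $E_a$, and (2) gives type I.

For a simple irrational pair, the plane $E_a$ contains no $B^N$-invariant line, so $V=E_a$. The pair has type I or II according as $C|_{E_a}$ has rank two or one. Condition (Dio) passes from $\alpha$ to $N\alpha$.

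Outside a proper algebraic set of matrices, the eigenvalue products $\lambda_i\lambda_j$, $i\le j$, are distinct. The eigenvalues are then simple, and only conjugates share a modulus. The argument of a simple nonreal eigenvalue is locally a submersion, as the perturbation $A+sI$ shows. Hence (Dio) fails only on a null set of matrices.

In part 2, a critical pair has type I if $D=1$ and type II otherwise. The last claim follows from parts 1 and 3 of Theorem 1. $\square$

**Remark 1.** A critical pair can have neither type. One example is a defective irrational rotation with a single output. For such pairs we do not determine the exact order.

## 4. Mean-Square Stability

**Definition 4.** The filter is *mean-square stable* if $\sup_k\mathbb E\|P_k\|<\infty$.

### 4.1 From Peak Covariance to Growth in Time

Put $F_k(\kappa,\theta)=\sum_{\ell=1}^k\ell^{\kappa-1}\theta^\ell$.

**Theorem 2.** *Mean-square stability is equivalent to peak-covariance stability. At every critical point,*
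$$ck\le\mathbb E\|P_k\|\le e^{o(k)}\qquad(k\to\infty).$$
*With $U$ and the sums as in Theorem 1, the following hold uniformly over all $(p,q)\in U$ and $k>n$.*

1. *For every plant, $\mathbb E\|P_k\|\ge c\sum F_k(\kappa^-,\theta_{a,Z})$.*
2. *If all critical pairs are regular, then $\mathbb E\|P_k\|\asymp\sum F_k(\kappa,\theta_{a,Z})$. In particular, $\mathbb E\|P_k\|\asymp k^{\kappa_*}$ at the critical point.*
3. *If the eigenvalues of $A$ are algebraic, then $\mathbb E\|P_k\|\le K_\varepsilon\sum F_k(\kappa^++\varepsilon,\theta_{a,Z})$ for every $\varepsilon>0$.*

This is also proved in Appendix B. The next result, proved in Appendix C, shows that neither (Dio) nor the general bound $e^{o(k)}$ can be improved.

**Theorem 3.** *Let $A$ be $a>1$ times the planar rotation through $\pi\alpha$, with $\alpha$ irrational. Let $C=[1\ 0]$, $Q=I$ and $R=1$. Fix $p\in(0,1)$ and put $q_0=1-a^{-2}$. The following are equivalent:*

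1. *$\alpha$ satisfies (Dio);*
2. *$\mathbb E\|P_k\|=O(k^2)$ at $(p,q_0)$;*
3. *$\mathcal M(p,q_0+\delta)=O(\delta^{-2})$ as $\delta\downarrow0$.*

*Furthermore, for every sequence $\varepsilon_k\to0$ there is an irrational $\alpha$ such that $\mathbb E\|P_k\|\ge e^{k\varepsilon_k}$ at $(p,q_0)$ for infinitely many $k$.*

### 4.2 The Critical $p$–$q$ Curve

**Theorem 4.**

1. *For every plant, $\Theta$ is strictly decreasing in $q$ along each segment $p+q=\mathrm{const}$. Each such segment contains at most one critical point, and the stable side is the side of larger $q$.*
2. *For every $J\ge1$, there is a plant whose stability region in $(0,1)^2$ has more than $J$ connected components.*

The proof is in Appendix D.

**Remark 2.** Proposition 2 and Theorem 4 of [4], in the arXiv numbering, assert a single threshold in $p$ for each fixed $q$. When $p+q>1$, the coupling in their proof has negative weights, so integration against it need not preserve inequalities. Example II below is a counterexample to the assertion.

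## 5. Examples

In both examples $Q=I$ and $R=1$.

### 5.1 Example I: Three Second-order Systems

Let $C=[1\ 0]$. Each plant below has $\Theta=5(1-q)$, so all three have the stability region $q>4/5$. Their critical behavior differs.

| $A$ | Critical pair | Order of $\mathcal M$ as $q\downarrow4/5$ | Order of $\mathbb E\Vert P_k\Vert$ at $q=4/5$ |
|---|---|---|---|
| $\begin{bmatrix}\sqrt5&1\\0&2\end{bmatrix}$ | type I, $\nu=1$ | $(q-4/5)^{-1}$ | $k$ |
| $\begin{bmatrix}2&1\\-1&2\end{bmatrix}$ | type II, $D=2$ | $(q-4/5)^{-2}$ | $k^2$ |
| $\begin{bmatrix}\sqrt5&1\\0&\sqrt5\end{bmatrix}$ | type I, $\nu=2$ | $(q-4/5)^{-3}$ | $k^3$ |

The second plant also shows that the condition of [4, Theorems 1 and 2] is not necessary. That condition requires a gain $L$ and a matrix $P>0$ with
$$p(A+LC)^*\Psi(A+LC)<P,\qquad \Psi=q\sum_{i\ge1}(1-q)^{i-1}(A')^iPA^i.$$
Test it on a real unit vector in $\ker C$. Only the real part of $P$ matters, and for real $P\ge0$ we have $P+A'PA/5\ge(1-2/\sqrt5)(\operatorname{tr}P)I$. Pairing consecutive terms of $\Psi$ shows that the condition forces
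$$25pq\,\Theta\,(1-2/\sqrt5)<1-\Theta^2.$$
At $(p,q)=(0.5,0.85)$, the left side exceeds $0.84$ and the right side is $0.4375$. Yet $\Theta=0.75$, so the filter is stable.

### 5.2 Example II: A Third-order System

Take
$$A=\begin{bmatrix}0&1&0\\0&0&1\\2&0&0\end{bmatrix},\qquad C=[1\ 0\ 0].$$
Here $N=3$, every nonempty $Z$ gives a blind pair, and $\Theta^3=4u_3$. At $q=0.9$, formula (1) gives $u_3=0.325-0.9(p-0.6)^2$. The filter is therefore stable exactly when
$$|p-0.6|>1/\sqrt{12}.$$
As the failure rate increases, stability is lost at $p\approx0.311$ and regained at $p\approx0.889$. Both transitions have $\kappa_*=1$.

## 6. Conclusions

Over a Gilbert–Elliott channel, the inequality $\Theta<1$ characterizes both peak-covariance and mean-square stability. When the critical pairs are regular, the covariance diverges at the boundary with an explicit integer exponent. This exponent comes from Jordan blocks or from receptions that can be placed freely without revealing the hidden state. Exact orders for pairs of neither type remain open, as does the removal of the $o(1)$ for type II with $D\ge3$.

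# Appendices. Proofs of Statements

## Appendix A. Auxiliary Lemmas

Throughout, $(p,q)$ ranges over a compact subset of $(0,1)^2$, and all constants are uniform on it. After a change of coordinates, the stable subspace of $A$ and the spaces $E_a$ are mutually orthogonal. We write $x^a$ for the component of $x$ in $E_a$.

Let $\eta=(\eta_t)_{t\ge1}$ be the stationary channel chain. It is reversible, and $\eta_t$ will describe the packet of age $t$. A time $t$ with $\eta_t=1$ is called a *reception*.

**Lemma 1.** *Let $Z\neq\emptyset$, and let $I$ be an interval of $\ell$ positive integers.*

1. *$\mathbb P(\eta=0\text{ on }Z\cap I)\asymp\Phi_Z^\ell$.*
2. *Changing one prescribed letter of a cylinder event multiplies its probability by a factor in $[c_0,1/c_0]$, for a constant $c_0>0$.*
3. *If $f\ge0$ depends on $\eta_1,\dots,\eta_\ell$ and $g\ge0$ depends on later letters, then $\mathbb E[fg]\le K\,\mathbb Ef\,\mathbb Eg$.*

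*Consequently, for every finite set $S$, and for a function $\psi$ with $\psi(\varepsilon)\to0$ as $\varepsilon\to0$,*
$$\mathbb P\big(\eta=0\text{ on }(Z\cap I)\setminus S\big)\le K^{|S|+1}\Phi_Z^\ell,\tag{3}$$
$$\mathbb P(\text{at most }\varepsilon\ell\text{ receptions in }Z\cap I)\le Ke^{\psi(\varepsilon)\ell}\Phi_Z^\ell.\tag{4}$$

*Proof.* When $Z\cap I$ is nonempty, the probability in part 1 is $\mathbb P(\eta_1=0)$ times the product of $u_d$ over the gaps of $Z\cap I$. Changing one letter alters at most two factors in the probability of a word, which gives part 2. The conditional law of $\eta_{\ell+1}$ given the past is at most $K$ times its stationary law, which gives part 3. Summing over the possible sets of receptions proves (3) and (4). $\square$

Define
$$\mathcal N=\{x\in E:\ CB^{Ns}x=0\text{ for all }s\ge0\}.$$
This space is $B^N$-invariant, so it is the direct sum of its intersections with the $E_a$. In particular, $\operatorname{dist}(x,\mathcal N)\ge\operatorname{dist}(x^a,\mathcal N)$.

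For $y\in E_a$ and $t\ge0$ with residue $r$, the Jordan form gives
$$ca^{-t}(1+t)^{-n}|y|\le|B^ty|\le Ka^{-t}(1+t)^n|y|,\tag{5}$$
$$\operatorname{dist}(B^ty,\mathcal N)\ge ca^{-t}(1+t)^{-n}\operatorname{dist}(B^ry,\mathcal N).\tag{6}$$
Seminorms on $E_a$ with the same kernel are equivalent, so
$$\operatorname{dist}(y,V_{a,Z})\le K\max_{0\le r<N,\ r\notin Z}\operatorname{dist}(B^ry,\mathcal N).\tag{7}$$

**Lemma 2** (Schmidt [11])**.** *There is $n_0=n_0(n)$ with the following property. Let $f(s)=\sum_if_i(s)\omega_i^s$ have at most $n$ terms, where the $f_i$ are complex polynomials of degree less than $n$, not all zero. Suppose the $\omega_i$ are nonzero and no ratio $\omega_i/\omega_j$, $i\ne j$, is a root of unity. Then $f$ has at most $n_0$ integer zeros.*

Thus any $n_0+1$ of the maps $CB^{Ns}$ have common kernel $\mathcal N$. For each $M$ there is therefore $K_M$ such that
$$\operatorname{dist}(x,\mathcal N)\le K_M\max_{s\in S}|CB^{Ns}x|\tag{8}$$
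whenever $x\in E$, $S\subset\{0,\dots,M-1\}$ and $|S|>n_0$.

**Lemma 3.** *Fix algebraic numbers $\omega_1,\dots,\omega_s$ of modulus one, an integer $m\ge1$, and $\varepsilon>0$. For $L\ge1$, every nonzero sum of at most $m$ terms*
$$b\,\omega_1^{j_1}\cdots\omega_s^{j_s},\qquad b,j_i\in\mathbb Z,\quad|b|\le L^m,\quad0\le j_i\le L,$$
*has modulus at least $ce^{-\varepsilon L}$, with $c$ independent of $L$.*

*Proof.* We use Evertse's inequality [12, Theorem 2]. Let $S$ be a finite set of places of a number field, containing the infinite places and normalized for the product formula. Let $w\in S$ and $\varepsilon'>0$. Then algebraic integers $y_1,\dots,y_m$ of the field with no vanishing subsum satisfy
$$\Big|\sum_iy_i\Big|_w\ \prod_i\prod_{v\in S}|y_i|_v\ \ge\ c\,H^{-\varepsilon'}\max_i|y_i|_w .$$
Here $H$ is the largest modulus of a conjugate of any $y_i$, and $c$ does not depend on the $y_i$.

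Choose $S$ so that the $\omega_i$ and a common denominator of them are $S$-units. Delete vanishing subsums from the given sum, and multiply by a power of the denominator to make all terms integral. Then $H\le e^{KL}$, and the double product is at most $L^K$. Take $w$ to be the place of the given complex embedding, and take $\varepsilon'$ small. $\square$

We next bound the covariance by two functionals of $\eta$. The lower one uses the backward observability Gramian, as do Mo and Sinopoli [13]:
$$X_h=\max_{0\le\ell\le h}\ \sup_{x\in E\setminus\{0\}}\frac{|x|^2}{|B^\ell x|^2+\sum_{t=1}^\ell\eta_t|CB^tx|^2}\ \ge1.$$
For the upper one, call a sequence $(\xi_t)_{t\ge0}$ in $E$ a *path* if it vanishes for all large $t$ and
$$|\xi_{t+1}-B\xi_t|\le1\quad(t\ge0),\qquad\eta_t|C\xi_t|\le1\quad(t\ge1).$$
Let $Y_h$ be the supremum of $|\xi_0|^2$ over paths that vanish for $t>h$, and let $Y_\infty=\sup_hY_h$.

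**Lemma 4.** *For $k>n$,*
$$c\,\mathbb EX_{k-n-1}\le\mathbb E\|P_k\|\le K(1+\mathbb EY_{k-1}),$$
$$c\,\mathbb EX_{k-n-1}\le\mathbb E\|P_{\beta_k}\|\le K(1+\mathbb EY_\infty).$$

*Proof.* Fix $\gamma_1,\dots,\gamma_h$ and put $\eta_t=\gamma_{h+1-t}$. For an input $f=(f_0,\dots,f_h)$, let
$$z_1=P_1^{1/2}f_0,\qquad z_{i+1}=Az_i+Q^{1/2}f_i.$$
Write $z_{h+1}=Lf$ and $(\gamma_iR^{-1/2}Cz_i)_{i\le h}=Hf$. Gaussian conditioning gives $P_{h+1}=L(I+H'H)^{-1}L'$. Hence
$$\|P_{h+1}\|=\max\{|z_{h+1}|^2:\ |f|^2+|Hf|^2\le1\}.$$

For a feasible input, the stable component of $z_i$ is bounded. Reverse its $E$-component in time, scale it by a fixed constant, and extend it by zero. The result is a path, so $\|P_{h+1}\|\le K(1+Y_h)$.

By stabilizability, $E$ lies in the reachable subspace. For $\ell\le h-n$, stay at zero, steer to $z_{h+1-\ell}=B^\ell x$ in $n$ steps, and then apply no input. The steering costs at most $K|B^\ell x|^2$, and $z_{h+1}=x$. Thus $\|P_{h+1}\|\ge cX_{h-n}$.

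By reversibility, the law of $(\gamma_{k-1},\dots,\gamma_1)$ is at most $K$ times the stationary law. The law of $(\gamma_{k-1},\dots,\gamma_2)$ is at least $c$ times the stationary law. This proves the first line.

The run lengths of $\gamma$ are independent and geometric. Hence $(\gamma_{\beta_k-1},\dots,\gamma_1)$ is distributed as $\eta$, conditioned on $\eta_1=0$ and stopped after its $k$th run of ones. This word has length at least $2k$. Since $X_h$ is nonincreasing in $\eta_1$, Lemma 1 gives $\mathbb E[X_h\mid\eta_1=0]\ge c\,\mathbb EX_h$. Also $\mathbb E[Y_\infty\mid\eta_1=0]\le K\,\mathbb EY_\infty$. The second line follows. $\square$

## Appendix B. Proof of Theorems 1 and 2

### B.1 Lower bounds

**Lemma 5.** *Every blind pair satisfies $\mathbb EX_h\ge cF_h(1,\theta_{a,Z})$. Every critical pair satisfies $\mathbb EX_h\ge cF_h(\kappa^-,\theta_{a,Z})$.*

*Proof.* For type II, choose a residue $r\in Z$ of rank one and put $j=D-1$. Otherwise choose any $r\in Z$ and put $j=0$.

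Let $1\le\ell\le h$ have residue $r$, and let $S\subset[1,\ell)$ consist of $j$ integers of residue $r$. Consider the event that the receptions in $Z\cap[1,\ell]$ are exactly $S\cup\{\ell\}$. These events are disjoint as $(\ell,S)$ varies. By Lemma 1, each has probability at least $c\Phi_Z^\ell$.

If $j=0$, choose $x\in V_{a,Z}$ with $|x|/|B^{\ell-1}x|\ge ca^\ell\ell^{\nu-1}$, where $\nu$ is the largest Jordan block size of $B^N$ on $V_{a,Z}$. On the event, $X_h\ge ca^{2\ell}\ell^{2\nu-2}$.

For type II, the conditions $CB^tx=0$, $t\in S$, amount to $D-1$ scalar equations on $V$. They have a nonzero solution, so $X_h\ge ca^{2\ell}$ on the event. For large $\ell$, there are at least $c\ell^{D-1}$ choices of $S$.

Now sum over the events. Consecutive terms of $F_h$ are comparable and $X_h\ge1$, so restricting to large $\ell$ in one residue class costs only a constant factor. $\square$

### B.2 Noncritical contributions

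Let $\theta_a$ be the maximum of $\theta_{a,Z}$ over blind pairs with modulus $a$. Taking suprema over all paths, define
$$Y^a=\sup|\xi_0^a|^2,\qquad G=1+\sup\ \max_{b<a}\ \min\{|\xi_0^a|^2,|\xi_0^b|^2\}.$$
The maximum in $G$ is over pairs of moduli, and an empty maximum is zero. The next lemma shows that the second-largest component has a finite second moment even at a critical point.

**Lemma 6.** *Suppose $\Theta(p_0,q_0)\le1$. On a neighborhood of $(p_0,q_0)$, we have $\mathbb EG\le K$, and $\mathbb EY^a\le K$ for every $a$ with $\theta_a(p_0,q_0)<1$. At the point itself, $\mathbb EY_h\le e^{o(h)}$.*

*Proof.* Choose $\Phi_*<1$ that bounds every $\Phi_Z$ near $(p_0,q_0)$. Choose $\Lambda$ with $\Phi_*^\Lambda\le e^{-3}$ and $\Lambda>1/\log a$ for every modulus $a>1$. For large $L$, put $t_a=\lfloor L/\log a\rfloor$ if $a>1$, and $t_1=\lfloor\Lambda L\rfloor$.

*Claim.* If a path has $|\xi_0^a|\ge e^L$, then for some blind pair $(a,Z)$ there are only $o(L)$ receptions in $Z\cap[1,t_a]$. The bound $o(L)$ does not depend on the path.

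To prove this, put $y=\xi_0^a$ and $Z=\{r:\operatorname{dist}(B^ry,\mathcal N)\ge c|y|\}$. By (7), the pair $(a,Z)$ is blind if $c$ is small enough. We have $|\xi_t^a-B^ty|\le K(1+t)^{n+1}$. So (6) gives, for $t\in Z$,
$$\operatorname{dist}(\xi_t,\mathcal N)\ge ca^{-t}(1+t)^{-n}e^L-K(1+t)^{n+1}.$$
For fixed $\varepsilon>0$, this tends to infinity with $L$, uniformly over $t\le(1-\varepsilon)t_a$.

On the other hand, $\xi_{t+Ns}=B^{Ns}\xi_t+O_M(1)$ for $s<M$. If more than $n_0$ of the times $t,t+N,\dots,t+(M-1)N$ are receptions, then (8) bounds $\operatorname{dist}(\xi_t,\mathcal N)$ in terms of $M$. For large $L$, the number of receptions in $Z\cap[1,t_a]$ is therefore at most $(n_0/M+\varepsilon)t_a+O_M(1)$. Since $M$ and $\varepsilon$ are arbitrary, the claim follows.

By (4),
$$\mathbb P(Y^a>e^{2L})\le
\begin{cases}e^{-2L+o(L)}\theta_a^{t_a},&a>1,\\ e^{-3L+o(L)},&a=1.\end{cases}\tag{9}$$
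Integrating the tail proves the assertion about $Y^a$. Since $Y_h\le\sum_aY^a$ and $Y_h\le e^{K(h+1)}$, it also proves the assertion about $Y_h$.

Finally, suppose a path has $|\xi_0^a|,|\xi_0^b|\ge e^L$ with $b<a$. Use the claim for $a$ on $[1,t_a]$ and the claim for $b$ on $(t_a,t_b]$. By Lemma 1, the probability that such a path exists is at most
$$e^{-2L+o(L)}\,\theta_a^{t_a}\,\Phi_*^{t_b-t_a}.$$
Since $t_b-t_a\ge cL$, this is at most $Ke^{-(2+c)L}$ on a small enough neighborhood. Hence $\mathbb EG\le K$. $\square$

### B.3 Reduction to the critical pairs

Fix a critical point. Choose a neighborhood $U$ on which Lemma 6 applies and every noncritical blind pair has $\theta_{a,Z}\le1-c$.

For $0\le t\le\ell$, call $d(t)=\min\{t,\ell-t\}$ the *depth* of $t$. Given constants $K_1,c_1>0$, consider the condition
$$\eta_t|CB^tz|\le K_1e^{-c_1d(t)}|B^tz|\qquad(1\le t\le\ell).\tag{10}$$
For a subspace $V\subset E_a$, let $W_\ell(V)$ be the supremum of $|z|^2/|B^\ell z|^2$ over nonzero $z\in V$ satisfying (10). It is zero if there is no such $z$. It depends only on $\eta_1,\dots,\eta_\ell$.

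**Lemma 7.** *For suitable $K_1,c_1$, uniformly on $U$,*
$$\mathbb EY_h\le K+K\sum_{(a,Z)\text{ critical}}\ \sum_{\ell=1}^h\mathbb EW_\ell(V_{a,Z}).$$

*Proof. Step 1: reduction to one modulus.* Take a path that vanishes after time $h$, and let $\xi_0^a$ be its largest component at time zero. If $a$ belongs to no critical pair, use $|\xi_0|^2\le nY^a$ and Lemma 6.

Otherwise $a>1$. Put $z_t=B^t\xi_0^a$, so that $|\xi_t^a-z_t|\le K_0$ for all $t$ and a constant $K_0$. Let $\sigma\le h+1$ be the first time at which
$$|\xi_t^a|\le\max\Big\{2K_0+2,\ \max_{b<a}|\xi_t^b|\Big\}.$$
Let $G_s$ denote $G$ evaluated on $(\eta_{s+t})_{t\ge1}$. A shifted path is a path for the shifted sequence, so $|\xi_\sigma^a|^2\le KG_\sigma$. If $\sigma=0$, this gives $|\xi_0|^2\le KG$.

If $\sigma\ge1$, put $\ell=\sigma-1$. Then
$$1\le|z_\ell|^2\le KG_{\ell+1},\qquad|\xi_\ell^b|\le2|z_\ell|\quad(b<a).$$
Propagate the components with $b<a$ from time $\ell$, and those with $b>a$ from time zero. For $0\le t\le\ell$ we obtain
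$$|\xi_t^b|\le Kb^{\ell-t}(1+\ell-t)^{n+1}|z_\ell|\quad(b<a),$$
$$|\xi_t^b|\le Kb^{-t}(1+t)^n|z_0|+K\quad(b>a).$$
By (5),
$$|z_t|\ge c\max\big\{a^{\ell-t}(1+\ell-t)^{-n}|z_\ell|,\ a^{-t}(1+t)^{-n}|z_0|\big\}.$$
It follows that $1+|\xi_t-z_t|\le Ke^{-cd(t)}|z_t|$. Since $\eta_t|C\xi_t|\le1$, the vector $z_0$ satisfies (10). Hence $|\xi_0|^2\le KW_\ell(E_a)G_{\ell+1}$.

Sum over $a$ and $\ell$, and apply Lemma 1(3) and Lemma 6. This gives
$$\mathbb EY_h\le K+K\sum_{a\text{ critical}}\sum_{\ell=1}^h\mathbb EW_\ell(E_a).\tag{11}$$

*Step 2: reduction to a critical subspace.* Fix a small $\varepsilon>0$ and let $\ell$ be large. Bounded values of $\ell$ contribute only a constant to (11). For a unit vector $z\in E_a$ satisfying (10), put
$$Z=\{r:\operatorname{dist}(B^rz,\mathcal N)\ge e^{-\varepsilon\ell}\}.$$
By (7), there is $v\in V_{a,Z}$ with $|z-v|\le Ke^{-\varepsilon\ell}$. In particular, $(a,Z)$ is blind.

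Suppose first that $(a,Z)$ is not critical. Fix $M\ge n_0/\varepsilon$, and let $t\in Z$ have depth at least $2\varepsilon\ell/c_1+NM$. If more than $n_0$ of the times $t,t+N,\dots,t+(M-1)N$ were receptions, then (5), (6), (8) and (10) would give
$$ca^{-t}\ell^{-n}e^{-\varepsilon\ell}\le\operatorname{dist}(B^tz,\mathcal N)\le K_Ma^{-t}\ell^ne^{-2\varepsilon\ell}.$$
This is impossible for large $\ell$. So $Z\cap[1,\ell]$ contains at most $\varepsilon'\ell$ receptions, where $\varepsilon'=(4/c_1+2)\varepsilon$. By (4) and (5), all such $z$ contribute at most
$$K\ell^{2n}e^{\psi(\varepsilon')\ell}\theta_{a,Z}^\ell$$
to $\mathbb EW_\ell(E_a)$. For small $\varepsilon$ this is summable in $\ell$, uniformly on $U$.

Suppose now that $(a,Z)$ is critical. By (5), for large $\ell$ and $0\le t\le\ell$,
$$|B^t(z-v)|\le e^{-\varepsilon\ell/2}|B^tz|.$$
Since $d(t)\le\ell/2$, the vector $v$ satisfies (10) with new fixed constants. Also $|v|/|B^\ell v|\asymp|z|/|B^\ell z|$. Substituting both cases in (11) proves the lemma. $\square$

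### B.4 Counting uninformative receptions

**Lemma 8.** *Let $(a,Z)$ be a critical pair, and write $V=V_{a,Z}$ and $\theta=\theta_{a,Z}$. Fix any constants in (10). For $\ell\ge1$:*

1. *For type I, $\mathbb EW_\ell(V)\le K\ell^{2\nu-2}\theta^\ell$.*
2. *For type II with $D=2$ and (Dio), $\mathbb EW_\ell(V)\le K\ell\,\theta^\ell$.*
3. *If the eigenvalues of $A$ are algebraic, $\mathbb EW_\ell(V)\le K_\varepsilon\ell^{2\nu+D-3+\varepsilon}\theta^\ell$ for every $\varepsilon>0$.*

*Proof.* For nonzero $v\in V$, define its set of *hits* by
$$S(v)=\{t\in Z\cap[1,\ell]:\ |CB^tv|\le K_1e^{-c_1d(t)}|B^tv|\}.$$
Condition (10) forces $\eta=0$ on $(Z\cap[1,\ell])\setminus S(v)$. We will apply (3) and sum over the possible sets of hits.

Write the multiplicative Jordan decomposition as
$$T:=a^NB^N|_V=\Omega e^\Gamma .$$
Here $\Omega$ is semisimple with eigenvalues of modulus one, $\Gamma^\nu=0$, and the two maps commute. Replace the norm on $V$ by an equivalent Euclidean norm for which $\Omega$ is orthogonal. A hit $t=r+Ns$, $0\le r<N$, then satisfies
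$$|CB^rT^sv|\le Ke^{-c_1d(t)}|T^sv|.\tag{12}$$

*Part 1.* Type I means that $CB^r$ is injective on $\ker\Gamma$ for $r\in Z$. Hence
$$|w|\le K(|CB^rw|+|\Gamma w|)\qquad(w\in V).$$
Let $g(s)=e^{s\Gamma}v$, a vector polynomial. Taking $w=T^sv$, we see from (12) that every hit of depth greater than a constant $K_2$ satisfies
$$|\dot g(s)|\ge c|g(s)|.\tag{13}$$

For real $s$, factor
$$|g(s)|^2=\text{const}\cdot\prod_{i=1}^j|s-\zeta_i|^2,\qquad j\le\nu-1.$$
For small complex $z$, the value of this polynomial at $s+z$ is the bilinear square of $e^{z\Gamma}g(s)$. That equals $|g(s)|^2(1+O(|z|))$, uniformly in $v$ and $s$. Therefore $|\operatorname{Im}\zeta_i|\ge c$.

If every $\zeta_i$ is at distance at least $H$ from $s$, then $|g|\le2^j|g(s)|$ on $[s-H,s+H]$. Equivalence of norms on polynomials of bounded degree then gives $|\dot g(s)|\le K|g(s)|/H$. So, for a large constant $H$, (13) forces $s$ to lie within $H$ of some $\zeta_i$.

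Put $m=\lfloor\ell/N\rfloor$, and let $s_i$ be an integer of $[0,m]$ nearest to $\zeta_i$. Every hit either has depth at most $K_2$ or has $|s-s_i|\le2H$ for some $i$. Thus $S(v)$ lies in a set of bounded size determined by $(s_1,\dots,s_j)$.

We have $m-s_i\le2|m-\zeta_i|$ and $|m-\zeta_i|\ge c$. Using $|\zeta_i|\le m+|m-\zeta_i|$, we get
$$\frac{|v|^2}{|B^\ell v|^2}\le Ka^{2\ell}\prod_{i=1}^j\frac{|\zeta_i|^2}{|m-\zeta_i|^2}\le Ka^{2\ell}\prod_{i=1}^j\frac{\ell^2}{(1+m-s_i)^2}.$$
Summing over the tuples $(s_1,\dots,s_j)$ and using (3) gives
$$\mathbb EW_\ell(V)\le K\theta^\ell\sum_{j=0}^{\nu-1}\Big(\sum_{s=0}^m\frac{\ell^2}{(1+m-s)^2}\Big)^j\le K\theta^\ell\ell^{2\nu-2}.$$

*Part 2.* Here $T$ is a rotation through $\pi\alpha$, and $|v|/|B^\ell v|\asymp a^\ell$. Let $v$ have angle $\pi\varphi$, with $\varphi\in\mathbb R/\mathbb Z$. Apply (12) to a nonzero row of $CB^r|_V$. For fixed phases $\varphi_r$, each hit $t=r+Ns$ satisfies
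$$\langle s\alpha+\varphi_r+\varphi\rangle\le\delta(d(t)),\qquad\delta(d):=K_3e^{-c_1d}.\tag{14}$$
Let $S_\varphi$ be the set of all $t\in Z\cap[1,\ell]$ satisfying (14). By (3), it suffices to show, for each fixed $K_4\ge1$, that
$$\sum_{\text{distinct sets }S_\varphi}K_4^{|S_\varphi|}\le K\ell.\tag{15}$$

Choose consecutive continued-fraction denominators $m\le\ell<m^+$ of $\alpha$. The standard best-approximation properties give
$$\langle i\alpha\rangle>\frac1{2m}\quad(1\le i<m),\qquad\langle i\alpha\rangle\ge\langle m\alpha\rangle\quad(1\le i<m^+).\tag{16}$$

Call $t$ *deep* if $\delta(d(t))\le1/(4m)$. By (16), two deep elements of $S_\varphi$ in the same residue class are at least $m$ apart. If two elements in one class both have depth at least $d$, then
$$e^{-\chi m}\le\langle m\alpha\rangle\le2\delta(d),$$
so $d\le Km$. Thus each class has at most one element of depth greater than $Km$. Together these facts show that $S_\varphi$ has boundedly many deep elements.

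For each $t$, condition (14) defines an arc of values of $\varphi$. There are therefore $O(\ell)$ distinct sets $S_\varphi$. Those containing only deep elements contribute $O(\ell)$ to (15).

For any other set, let $j$ be the largest depth of an element that is not deep. Then $\delta(j)>1/(4m)$. Since $\alpha$ is irrational, (14) forces elements of one class to be arbitrarily far apart once their depths are large enough. So, for every $\varepsilon>0$,
$$|S_\varphi|\le\varepsilon j+K_\varepsilon .$$

We now count the sets with a given $j$. The point $\varphi$ lies in one of at most two arcs of radius $\delta(j)$, corresponding to $t=j$ and $t=\ell-j$. Fix one such arc $I$. On $I$, the set $S_\varphi$ changes only at endpoints of arcs that meet $I$.

At most $2j+2$ arcs have depth at most $j$. An arc of greater depth that meets $I$ has its center within $2\delta(j)$ of the center of $I$. By (16), any $m$ consecutive centers in one class are $1/(2m)$-separated. The number of these arcs is therefore at most
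$$K(\ell/m)\big(m\delta(j)+1\big)\le K\ell\,\delta(j).$$
Since $\ell\delta(j)>1/4$, at most $K(j+1)\ell\delta(j)$ sets have the given value of $j$. Their total contribution to (15) is at most
$$K\ell\sum_{j\ge0}(j+1)e^{-c_1j}K_4^{\varepsilon j+K_\varepsilon},$$
which is $O(\ell)$ when $\varepsilon$ is small.

*Part 3.* The eigenvalues of $T$ are algebraic numbers of modulus one. Fix $M\ge2$. We claim that, for $L\ge L_0(M)$, each residue class in each half of $[1,\ell]$ contains at most $n_0$ hits with depth in $[L,ML]$.

Suppose instead that $r+N(s_0+j_i)$ are such hits, where $0=j_0<\dots<j_{n_0}\le ML$. Put $w=T^{s_0}v/|T^{s_0}v|$. Each coordinate of $j\mapsto CB^rT^jw$ is a linear combination of the functions $j^b\omega^j$, where $0\le b<n$ and $\omega$ runs over the distinct eigenvalues of $T$. By (2), some coordinate has a coefficient vector of norm at least $c$. By (12), its values at $j_0,\dots,j_{n_0}$ have modulus at most $K(ML)^ne^{-c_1L}$.

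By Lemma 2, the matrix of values of these basis functions at $j_0,\dots,j_{n_0}$ has full column rank. Let $\Delta$ be a nonzero maximal minor. Cramer's rule gives
$$|\Delta|\le K(ML)^Ke^{-c_1L}.$$
Expanding the determinant and applying Lemma 3 gives $|\Delta|\ge c_Me^{-c_1L/2}$. These bounds are incompatible for large $L$, which proves the claim.

Cover the depths by intervals of the form $[L,ML]$. The claim gives
$$|S(v)|\le K_M+2Nn_0\frac{\log\ell}{\log M}.$$
Choosing $M$ large makes the factor $K^{|S(v)|}$ in (3) at most $K_\varepsilon\ell^\varepsilon$.

Scale $v$ so that one of its $D$ coordinates equals one. Then $S(v)$ is determined by the signs of at most $\ell$ real polynomials of degree at most two in $D-1$ variables. Such a family realizes $O(\ell^{D-1})$ sign vectors [14, 15]. Finally, $|v|^2/|B^\ell v|^2\le Ka^{2\ell}\ell^{2\nu-2}$. Combining these bounds with (3) proves part 3. $\square$

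### B.5 Completion of the proofs

If $\Theta<1$, Lemma 6 gives $\mathbb EY_\infty\le\sum_a\mathbb EY^a<\infty$. By Lemma 4, both stability properties hold. If $\Theta\ge1$, Lemma 5 gives $\mathbb EX_h\ge ch$, so both fail. The same lemmas give $ck\le\mathbb E\|P_k\|\le e^{o(k)}$ when $\Theta=1$.

Lemmas 4 and 5 prove part 1 of Theorem 2, because shifting $k$ by a constant changes $F_k$ by a bounded factor. Lemmas 4, 7 and 8 prove the upper bounds in parts 2 and 3.

For Theorem 1, use the second line of Lemma 4 and let $k\to\infty$ in the same estimates. The result follows from $F_\infty(\kappa,\theta)\asymp(1-\theta)^{-\kappa}$, valid for fixed $\kappa\ge1$ and $\theta\in[1/2,1)$. $\square$

## Appendix C. Proof of Theorem 3

Take $N=1$. There is one blind pair, and $\Theta=a^2(1-q)$. At $(p,q_0)$ this pair is critical of type II with $D=2$. By Theorems 1 and 2, statement 1 implies statements 2 and 3.

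For the converse, let $m,J\ge1$ and $h=m(J+1)$, and suppose that
$$J^3\langle m\alpha\rangle^2<a^{-2h}.\tag{17}$$
Choose an integer $i\in[1,m]$, a set $S\subset\{i+mj:0\le j<J\}$ containing $i$, and an integer $\ell\in(mJ,h]$. Consider the event that the receptions in $[1,\ell]$ are exactly $S\cup\{\ell\}$. These events are disjoint, and each has probability at least $c\,c_0^{|S|}(1-q)^\ell$.

Take a unit vector $x$ with $CB^ix=0$. Then $|CB^{i+mj}x|\le\pi j\langle m\alpha\rangle$, so (17) gives
$$\sum_{t\in S}|CB^tx|^2\le\pi^2a^{-2h}.$$
Hence $X_h\ge ca^{2\ell}$ on the event. Summing over $i$, $S$ and $\ell$, for $q\ge q_0$ near $q_0$, yields
$$\mathbb EX_h\ge c\,m^2(1+c_0)^{J-1}\Theta^h.\tag{18}$$

If (Dio) fails, then for every $J$ some $m$ satisfies (17). Apply (18) and Lemma 4 at $q=q_0$ and at $q=q_0+1/h$. In both cases $\Theta^h\ge c$ for large $h$. So both
$$h^{-2}\,\mathbb E\|P_{h+3}\|\ \text{ at }q_0,\qquad h^{-2}\mathcal M(p,q_0+1/h)$$
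are at least $c(1+c_0)^J/(J+1)^2$. This is unbounded in $J$, so statements 2 and 3 fail.

For the last assertion, note that $c_0$ does not depend on $\alpha$. For each $m$, choose $J_m$ so large that
$$(1+c_0)^{J_m-1}\ge e^{k\varepsilon_k}\qquad\text{at }k=m(J_m+1)+3.$$
With $J=J_m$, condition (17) defines an open set of $\alpha$ containing $m^{-1}\mathbb Z$. By Baire's theorem, some irrational $\alpha$ belongs to infinitely many of these sets. For this $\alpha$, (18) and Lemma 4 give the required bound at all sufficiently large such $m$. $\square$

## Appendix D. Proof of Theorem 4

On a segment $p+q=\mathrm{const}$, the number $\rho\in(-1,1)$ is fixed and $1+\rho+\dots+\rho^{d-1}>0$. By (1), every $u_d$ is strictly decreasing in $q$. This proves part 1.

For part 2, let $d\ge3$ be odd. Let $A_d$ be $a_d>1$ times the cyclic permutation matrix of order $d$. Observe its first coordinate, with $Q=I$ and $R=1$. Take $N=d$. Each residue class observes a different coordinate, so every nonempty $Z$ gives a blind pair. This plant is therefore stable exactly when
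$$a_d^{2d}u_d(p,q)<1.$$

The polynomial (1) extends to $q=1$, where
$$u_d(p,1)=\frac{p-p^d}{1+p}.$$
Its maximizers on $[0,1]$ form a finite nonempty set $\mathcal P_d\subset(0,1)$. As $d\to\infty$, the function increases on $[0,1)$ to the strictly increasing function $p/(1+p)$. Hence $\min\mathcal P_d\to1$. Choose $a_d$ by
$$a_d^{-2d}=\max_{0\le p\le1}u_d(p,1).$$

Select finitely many odd $d$ such that $\mathcal P=\bigcup_d\mathcal P_d$ has at least $J$ points. Form the direct sum of the corresponding plants, with separate outputs carried in the same packet. Stability does not depend on $P_1$, so we may take $P_1$ block diagonal. The sum is then stable exactly when every summand is stable.

If $p_*\in\mathcal P_d$, the strict monotonicity of $u_d$ shows that $a_d^{2d}u_d>1$ on the whole segment $p+q=1+p_*$ in the open square. These unstable segments cut the square into at least $J+1$ pieces.

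If $p\in(0,1)\setminus\mathcal P$, all points of the square close enough to $(p,1)$ are stable. Thus every piece contains stable points, and the stability region has at least $J+1$ components. $\square$
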